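\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{algorithm,algpseudocode}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=black]{hyperref}
\numberwithin{equation}{section}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{assm}[definition]{Assumption}
\newtheorem{lem}[definition]{Lemma}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{rem}[definition]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\bP}{\mathbb P}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cE}{\mathcal E}
\newcommand{\cH}{\mathcal H}
\newcommand{\cM}{\mathcal M}
\newcommand{\ep}{\epsilon}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\KL}{\operatorname{KL}}
\allowdisplaybreaks

\title{Adaptive umbrella sampling: Near-optimal relative error guarantees
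for every observable of a collective variable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the cost of computing an expectation to relative error $\ep$ under a
high-dimensional distribution whose slow directions are described by a
$d$-dimensional collective variable. Lee, Santana-Gijzen and Weare recently proved
that umbrella sampling solves this problem for log-Lipschitz observables and for
indicators of well-conditioned convex sets. Their sample bounds grow at least as
fast as $K^{4d}/\ep^2$ and $K^{4d}/\ep^{9d+2}$ respectively, where $K$ is the
diameter of the collective variable domain in the units set by the curvature of the
free energy. Under weaker assumptions, we show that
$\widetilde O\big((4K)^d+(K^2+d)/\ep^2\big)$ samples from adaptively placed Gaussian
windows suffice for every non-negative measurable observable of the collective
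variable. The exponential cost in $d$ is thus paid once, whatever the accuracy and
the observable. The samples are read off a Langevin trajectory with a single warm
start. We prove that the term involving $\ep$ is optimal up to an absolute constant,
and that for fixed $d$ both the number of samples and the total diffusion time are
optimal up to logarithms. We also prove that windows fixed in advance require
$K^d/\ep^2$ samples up to logarithms, whichever estimator is used.
\end{abstract}

\tableofcontents

\section{Introduction}

Many computations in statistical physics and Bayesian inference come down to an
average
\[
\pi[g]=\int_{\R^D}g(x)\,\pi(dx),\qquad \pi(x)\propto e^{-V(x)},
\]
in which the dimension $D$ is large. Averaging $g$ along a Markov chain is
ineffective when the chain is trapped by energy barriers, and also when $\pi[g]$ is
carried by a region that $\pi$ rarely visits. In applications one often knows a map
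$\theta:\R^D\to\R^d$, with $d$ small, which accounts for both obstructions: the
chain mixes quickly once $\theta$ is held fixed, and $g$ is a function of $\theta$.
Such a map is called a collective variable (CV).

Lee, Santana-Gijzen and Weare \cite{LSW26} formalized this setting and obtained
non-asymptotic relative error guarantees in it. Their cost is a factor exponential in
$d$ multiplied by a power of $1/\ep$. The base of the exponential contains all the
regularity parameters, and for rare events the power of $1/\ep$ grows with $d$. We
determine the cost of the problem up to logarithmic factors for each fixed $d$. It is
the \emph{sum} of an exploration cost, which depends only on the free energy and its
domain, and an estimation cost of order $\ep^{-2}$ with a polynomial prefactor. No
regularity of $g$ is required.

We first describe the earlier work and the ideas that we take from it.

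\paragraph{Umbrella sampling.}
The method of Torrie and Valleau \cite{TV77} multiplies $\pi$ by window functions of
$\theta$, samples each biased distribution, and recombines the results. Standard
rules for the last step are WHAM \cite{Kum92}, MBAR \cite{SC08} and the eigenvector
method EMUS \cite{Thi16}. The asymptotic variance of EMUS is analyzed in
\cite{Thi16,Din20}, and \cite{Mic26} gives finite-sample bounds for MBAR in terms of
the overlaps of a given family of distributions. The closest result to ours is
\cite[Theorem 1.6]{LSW26}, which treats a sparse form of EMUS on a lattice of Gaussian
windows. We keep its type of window, its sampler and its measure of cost.

\paragraph{Adaptive windows.}
Choosing the bias from a preliminary estimate of the free energy goes back to Mezei
\cite{Mez87}; see \cite{CLS12,Woj13,KP26} for later versions. We are not aware of a
complexity bound for such a scheme under the assumptions below. For the
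one-parameter families of simulated annealing, the costs of adaptive and non-adaptive
schedules are compared in \cite{Guo26}. In our problem the gap is polynomial in $K$
once $d\ge3$.

\paragraph{Normalizing constants and rare events.}
A small probability is a ratio of normalizing constants. We estimate such ratios by
the classical telescoping product \cite{DF91,GM98,Nea01}, varying the stiffness of a
Gaussian factor as in \cite{CV18,GLL20}. Fitting a surrogate and then correcting it by
Monte Carlo is analyzed in \cite{HB25,CS24}, for log-densities that can be evaluated
exactly or with additive noise. Importance sampling with random weights is also
standard \cite{Llo22}, and \cite{OW26} obtain an additive split between preprocessing
and accuracy for log-concave sampling with stochastic gradients. In our setting the
log-density in the CV space is an integral over a high-dimensional fiber and cannot
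be queried. Comparing it at two distant points is expensive, and its gradient pushes
the samples away from the center of a window. Our construction deals with both
effects, uniformly over convex domains. One of our lower bounds uses the familiar
device of hiding a well \cite{Ma19,HB25,HZ25}, adapted to algorithms that receive
samples from windows of their choice.

\subsection{Problem Statement \& Assumptions}

Let $V$ and $\theta$ be smooth. The observable is $g=\tilde g\circ\theta$, where
$\tilde g:\R^d\to[0,\infty)$ is a known measurable function and $0<\pi[g]<\infty$. We
want an estimate $\bar\pi[g]$ with
\begin{equation}\label{e:goal}
\bP\big(|\log\bar\pi[g]-\log\pi[g]|\le\ep\big)\ge1-\delta .
\end{equation}
We are given a compact convex set $\cA\subset\R^d$ with non-empty interior and
diameter $R$. Write $\Omega=\theta^{-1}(\cA)$ and $\pi_\Omega=\pi(\cdot\mid\Omega)$.
Closed balls are denoted by $\cB(y,r)$. The letters $c,C$ and the symbol $O(\cdot)$
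stand for absolute constants, which in particular do not depend on $d$.

\begin{assm}[Truncation]\label{a:trunc}
$\pi(\Omega)\ge e^{-\ep/4}$ and $\pi[g1_\Omega]\ge e^{-\ep/4}\pi[g]$.
\end{assm}

\begin{assm}[Free energy]\label{a:free}
On $\cA$, the push-forward $\theta_\#\pi$ has density proportional to $e^{-A}$, where
$A$ is $C^2$, $\|\nabla^2A\|_{\rm op}\le\ell$ and $|\nabla A|\le2\ell R$.
\end{assm}

Increasing $\ell$ if necessary, we assume that
\[
K:=R\sqrt\ell\ge2 .
\]
In \cite{LSW26} the Hessian bound is imposed on all of $\R^d$. In that case our
gradient bound is automatic (Lemma~\ref{l:gradient}).

Let $J$ be the Jacobian of $\theta$, let $G=JJ^{\mathsf T}$, and let
$P=I-J^{\mathsf T}G^{-1}J$. If $v_1,\dots,v_d$ are the rows of $G^{-1}J$, the local
mean force is the vector $F$ with entries $F_i=v_i\cdot\nabla V-\operatorname{div}v_i$.
Let $\pi_z=\pi(\cdot\mid\theta=z)$.

\begin{assm}[CV map]\label{a:map}
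On $\Omega$ we have $G\succeq m_\theta I$ with $m_\theta>0$, and
$\|\nabla F\,P\|_{\rm op}\le\Lambda$.
\end{assm}

\begin{assm}[Poincar\'e inequality on the fibers]\label{a:fiber}
For all $z\in\cA$ and all smooth $f$, $\Var_{\pi_z}(f)\le C_P\,\pi_z[|P\nabla f|^2]$.
\end{assm}

The log-Sobolev inequality assumed in \cite{LSW26} implies Assumption~\ref{a:fiber}
with the same constant, so the hypotheses of \cite[Theorem 1.6]{LSW26} imply all four
assumptions. The last two enter our bounds only through
\begin{equation}\label{e:tau}
\tau:=C_P+\frac1\ell\Big(\frac1{m_\theta}+\Lambda^2C_P^2\Big).
\end{equation}

\subsection{Algorithm}\label{s:alg}

Replacing $\theta$ by $\sqrt\ell\,\theta$ changes neither $K$ nor $\tau$. In the
algorithm and in all proofs we therefore take $\ell=1$. We also fix a point $o\in\cA$
and the additive constant in $A$, so that
\begin{equation}\label{e:units}
\operatorname{diam}\cA=K,\qquad\|\nabla^2A\|_{\rm op}\le1,\qquad
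|\nabla A|\le2K,\qquad A(o)=0 .
\end{equation}
A \emph{window of stiffness $b$} is a positive multiple of
$\psi_{b,y}(z)=e^{-b|z-y|^2/2}$ for some $y\in\R^d$. For $f\ge0$, and for a positive
continuous $\psi$, put
\[
Z(f)=\int_\cA fe^{-A}\,dz,\qquad
\mu_\psi=\frac{\psi e^{-A}1_\cA}{Z(\psi)},\qquad
\pi_\psi\propto(\psi\circ\theta)\,\pi_\Omega .
\]
Then $\theta_\#\pi_\psi=\mu_\psi$. Since $Z(\tilde g)/Z(1)=\pi[g1_\Omega]/\pi(\Omega)$,
Assumption~\ref{a:trunc} gives
\begin{equation}\label{e:trunc}
\Big|\log\frac{Z(\tilde g)}{Z(1)}-\log\pi[g]\Big|\le\frac\ep4 .
\end{equation}
To \emph{traverse} a sequence of windows $\psi_0,\dots,\psi_k$ is to draw one sample
$X_j$ from each $\pi_{\psi_j}$ in turn and to form
\begin{equation}\label{e:W}
W=\prod_{j=0}^{k-1}\frac{\psi_{j+1}}{\psi_j}\big(\theta(X_j)\big).
\end{equation}
This is an estimate of $Z(\psi_k)/Z(\psi_0)$. Algorithm~\ref{alg:main} describes one
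round of the method, and $\bar\pi[g]$ is the median of $\lceil C\log(1/\delta)\rceil$
independent rounds.

\begin{algorithm}[ht]
\caption{One round of adaptive umbrella sampling}\label{alg:main}
\begin{algorithmic}[1]
\Require Initial law $\nu_0$, sample budget $n$, times $T_0$ and $T$.
\State Start from $\nu_0$ and run reflected Langevin dynamics for $\pi_{\psi_{2,o}}$
for time $T_0$. Obtain each later sample by switching to the next window and continuing
the same trajectory for time $T$.
\State \textbf{Pilot.} Compute a piecewise affine approximation $\hat A$ of $A$ by
Algorithm~\ref{alg:pilot}.
\For{$f=\tilde g$ and $f=1$}
\State \textbf{Production.} Repeatedly draw $y$ from the density proportional to
$fe^{-\hat A}1_\cA$, traverse a sequence of windows from $\psi_{2,o}$ to a stiff window
at or near $y$, and walk back.
\State Let $\bar\Xi_f$ be the average of the resulting weights, given by
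\eqref{e:Xi1} or \eqref{e:Xi2}.
\EndFor
\State \Return $\bar\Xi_{\tilde g}/\bar\Xi_1$. If the budget of $n$ samples runs out
earlier, stop and return $1$.
\end{algorithmic}
\end{algorithm}

Each sample contributes at most one factor to one product, and the algorithm stores
only the logarithm of this factor, rounded to a multiple of $n^{-2}$. Rounding changes
a product, and hence any mean or median of products, by a factor in
$[e^{-1/n},e^{1/n}]$. Its purpose is to limit the dependence between successive
samples (Section~\ref{s:sampling}).

\subsection{Main theorem}

\begin{theorem}\label{t:main}
Let $0<\ep\le1$ and $0<\delta\le\frac12$, and let
Assumptions~\ref{a:trunc}--\ref{a:fiber} hold. Suppose that
$\chi^2(\nu_0\|\pi_\Omega)\le B$. Define $\lambda$ in either of the following ways.
\begin{enumerate}
\item For arbitrary measurable $\tilde g\ge0$, let $\lambda=\log(dK/\ep)$.
\item If $\log\tilde g$ is $L_g$-Lipschitz on $\cA$, let $\lambda=\log(2+L_g/\sqrt\ell)$.
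\end{enumerate}
Then $\bar\pi[g]$ satisfies \eqref{e:goal} when Algorithm~\ref{alg:main} is run with
\begin{equation}\label{e:n}
n=C\Big[(4K)^{\max\{d,2\}}\log^6K+\frac{K^2+d\lambda^2}{\ep^2}\Big],
\end{equation}
$T=C\tau(\lambda+\log n)$ and $T_0=C\tau(K^2+\log(1+B))$. In all, it uses
$O(n\log\frac1\delta)$ samples and diffusion time
\[
O\Big(\tau\,\big[\,n(\lambda+\log n)+\log(1+B)\,\big]\log\frac1\delta\Big).
\]
\end{theorem}

For comparison, the bounds on the total number of samples in
\cite[Section 8]{LSW26} are
\[
\frac{e^{\widetilde O(d^3)}K_1^{4d}}{\ep^2\,\delta}\quad\text{(log-Lipschitz $\tilde g$)},
\qquad
\frac{e^{\widetilde O(d^3)}K_2^{4d}\log^{2d}(2/\ep)}{\ep^{9d+2}\,\delta}
\quad\text{(indicator of a convex set)} .
\]
Here $K_1$ and $K_2$ exceed $1+R\sqrt\ell$, and they grow polynomially with
$\sup|\nabla A|$, with $m_\theta^{-1}$ and $\Lambda$, and with $L_g$ or the condition
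number and inverse inradius of the set. For a rare event with $d=3$,
Theorem~\ref{t:main} replaces $\ep^{-29}$ by $\ep^{-2}\log^2(1/\ep)$, and the event may
have any shape and any size. Our time per sample carries the extra factor $\tau/C_P$.
With the fiber constant of \cite{LSW26} this factor is at most $\min\{K_1,K_2\}^2$, and
it appears only to the first power. Finally, \cite{LSW26} assumes a warm start for
every window. A warm start for just one window of stiffness $\beta$ centered in $\cA$
can serve as our $\nu_0$, at the price of adding $\beta R^2/2$ to $\log(1+B)$.

The next theorem shows that little further improvement is possible. A
\emph{window algorithm} repeatedly chooses a window of stiffness at least $\ell$, with
any center, and receives an exact independent sample from $\pi_\psi$. These are the
windows for which Assumption~\ref{a:free} makes $\mu_\psi$ log-concave. The algorithm
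has a \emph{fixed design} if its windows and sample sizes are chosen before any sample
is seen, as in \cite{LSW26}. A \emph{trajectory algorithm} runs reflected Langevin
dynamics on $\Omega$ with any additional bounded non-anticipating drift, may restart
from $\nu_0$, and observes the whole path. Neither kind has any other information
about $V$.

\begin{theorem}\label{t:lower}
Let $d\ge1$, $K^2\ge Cd$, $0<\ep\le c$ and $0<\delta\le\frac18$, and put
\[
\cM=\frac1{\log K}\Big(\frac{cK^2}{d\log(K^2/d)}\Big)^{d/2}.
\]
Take $\ell=1$, $\cA=\cB(0,K/2)$, and let $\theta:\R^{d+1}\to\R^d$ be the coordinate
projection. Consider algorithms that achieve \eqref{e:goal} whenever $\tilde g$ is the
indicator of a ball and Assumptions~\ref{a:trunc}--\ref{a:fiber} hold with $\tau=2$.
\begin{enumerate}
\item A window algorithm needs at least
$c\big[\cM+(K^2+d\log^2(K/\ep))/\ep^2\big]\log\frac1\delta$ samples.
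\item A window algorithm with a fixed design needs at least
$c\,\cM\ep^{-2}\log\frac1\delta$ samples.
\item For a suitable $\nu_0$ with $B\le e^{2K^2}$, a trajectory algorithm needs total
time at least $c\tau\big[\cM+K^2/\ep^2\big]\log\frac1\delta$.
\end{enumerate}
Apart from the term $d\log^2(K/\ep)$, the same bounds hold for the single
log-Lipschitz observable $\tilde g(z)=e^{48dz_1/K}$.
\end{theorem}

In this range $\log(dK/\ep)\le3\log(K/\ep)$. So for general observables the second
term of \eqref{e:n} is optimal up to an absolute constant, including its logarithm. For
fixed $d$, $\cM$ has order $K^d/\log^{d/2+1}K$, so the number of samples and the
diffusion time are both optimal up to logarithmic factors. By the second statement,
when $d\ge3$ no analysis of EMUS, WHAM or MBAR with a fixed design can reach
\eqref{e:n}. If $K^2\ge C(d+\log\frac1\ep)$, the hard instances can be chosen to
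satisfy the stronger assumptions of \cite{LSW26} as well (Remark~\ref{r:global}).

\paragraph{Theory vs.\ practice.} The following points delimit these results.
\begin{enumerate}
\setlength{\itemsep}{0pt}
\item \textbf{Continuous time.} As in \cite{LSW26}, we count samples and diffusion
time. Discretization is not analyzed, and stiff windows would require small time steps.
\item \textbf{Work in the CV space.} The algorithm constructs nets of $\cA$, and it
integrates and samples known functions on $\cA$, such as $\tilde ge^{-\hat A}$. These
operations take place in $\R^d$ and involve neither $V$ nor $\theta$. We treat them as
exact and do not charge for them.
\item \textbf{Observables.} As in \cite[Theorem 1.6]{LSW26}, $g$ is constant on the
fibers. We do not treat the extension in \cite[Theorem 5.1]{LSW26}, where it may vary
mildly along them.
\item \textbf{Constants.} The absolute constants in our proofs are large, and we have
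not determined the correct power of $\log K$ in the first term of \eqref{e:n}.
\end{enumerate}

\section{Proof overview}

\paragraph{Chains of windows.} Section~\ref{s:chains} bounds the relative variance of
\eqref{e:W} by a sum of variances along the sequence. For this sum to be $O(1)$, it
takes $O(s^2)$ samples to move a soft window a distance $s$. It takes
$O(|\nabla A(y)|^2+d\log^2b)$ samples to raise the stiffness at $y$ to $b$. A stiff
window determines $A(y)$, so $O(K^2+d\lambda^2)$ samples give a nearly unbiased
estimate of $e^{-A(y)}$, up to a common factor, at any point of $\cA$.

\paragraph{Pilot.} Doing this at $K^d$ points would cost $K^{d+2}$. In
Section~\ref{s:pilot} we work from coarse to fine scales instead, and we tilt the
windows at each scale by the gradient estimated at the previous one. The tilt cancels
most of $\nabla A$. A comparison at scale $r$ then costs about $r^2$, and about
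$(K/r)^d$ comparisons are needed at that scale. The outcome is a function $\hat A$
within a constant of $A$.

\paragraph{Production.} Constant accuracy is enough to make $\tilde ge^{-\hat A}$ a good
proposal, whatever $\tilde g$ is. In Section~\ref{s:production} we show that
$O(\ep^{-2})$ traversals, ending at points drawn from this proposal, remove the
remaining error.

\paragraph{Sampling.} Section~\ref{s:sampling} shows that every window has Poincar\'e
constant at most $\tau$. Consecutive windows overlap, and only a few digits of each
sample are stored. The current state is therefore a warm start for the next window
even after conditioning on everything the algorithm has stored. Theorem~\ref{t:main}
follows in Section~\ref{s:proof}.

\paragraph{Lower bounds.} One sample carries information at most $|\nabla\phi|^2$, on
average, about a perturbation $\phi$ of the free energy. In Section~\ref{s:lower} we
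apply this to a linear tilt and to a hidden well. A perturbation spread evenly over
many length scales gives the term $d\log^2(K/\ep)$.

\section{Relative Error along a Chain of Windows}\label{s:chains}

In Sections~\ref{s:chains}--\ref{s:production}, every sample is a fresh exact draw
from its window. For two windows $\psi,\psi'$, put $h=\log(\psi'/\psi)$ and
\[
\Delta(\psi,\psi')=\max_{-1\le u\le2}\Var_{\mu_{\psi e^{uh}}}(h).
\]
The substitution $u\mapsto1-u$ shows that $\Delta$ is symmetric.

\begin{definition}
A \emph{chain} of length $k$ is a sequence $\psi_0,\dots,\psi_k$ of windows of
stiffness at least $2$ with $\Delta(\psi_j,\psi_{j+1})\le1$ for all $j$. Its
\emph{energy} is $\cE=\sum_j\Delta(\psi_j,\psi_{j+1})$. A vector $\xi$ is an
\emph{$r$-slope} at $p\in\cA$ if $|\xi|\le2K$ and
\[
|(\xi-\nabla A(p))\cdot(z-p)|\le2r^2\qquad\text{for all }z\in\cA\cap\cB(p,r).
\]
\end{definition}

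A slope need not be close to $\nabla A(p)$ in directions in which $\cA$ is thin. This
is what makes our bounds independent of the shape of $\cA$.

\subsection{Main Result}

\begin{theorem}[Short chains]\label{t:chains}
Let $b\ge2$ be a power of two and let $p,y\in\cA$.
\begin{enumerate}
\item There is a chain from $\psi_{2,p}$ to $\psi_{b,y}$ with energy at most $2$ and
length $O(K^2+d\log^2b)$.
\item Suppose that $b\ge9K^2$, that $\xi$ is an $r$-slope at $p$, and that
$|y-p|\le2r$. There is a chain from $\psi_{b,p}$ to $\psi_{b,y}$ with energy at most
$4$ and length $O((d+r^2)\log^2b)$.
\end{enumerate}
The windows are explicit functions of $d,K,b,p,y,r,\xi$ and do not depend on $A$.
\end{theorem}

\subsection{Translating \& Stiffening a Window}

\begin{lem}[Product estimator]\label{l:product}
We have $\mu_\psi[(d\mu_{\psi'}/d\mu_\psi)^2]\le e^{\Delta(\psi,\psi')}$. Consequently,
for a chain of energy $\cE$, the product \eqref{e:W} satisfies
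$\E W=Z(\psi_k)/Z(\psi_0)$ and $\E W^2\le e^\cE(\E W)^2$.
\end{lem}
\begin{proof}
Let $\Phi(u)=\log Z(\psi e^{uh})$, so that $\Phi''(u)=\Var_{\mu_{\psi e^{uh}}}(h)$. The
logarithm of the second moment in question is $\Phi(2)-2\Phi(1)+\Phi(0)$, which is at
most $\max_{[0,2]}\Phi''$. The factors of $W$ are independent, and the $j$th is
$Z(\psi_{j+1})/Z(\psi_j)$ times $(d\mu_{\psi_{j+1}}/d\mu_{\psi_j})(\theta(X_j))$.
\end{proof}

\begin{lem}[Translation]\label{l:translate}
Let $\psi,\psi'$ have the same stiffness $b\ge2$, and let $v$ be the constant gradient
of $\log(\psi'/\psi)$. For every positive integer $k\ge|v|^2/(b-1)$, the windows
$\psi^{1-j/k}(\psi')^{j/k}$, $0\le j\le k$, form a chain of energy at most
$|v|^2/((b-1)k)$.
\end{lem}
\begin{proof}
All the measures involved are $(b-1)$-strongly log-concave. By Lemma~\ref{l:convex}(1),
each step has $\Delta\le|v/k|^2/(b-1)$.
\end{proof}

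Write $\psi^\xi_{b,y}(z)=e^{\xi\cdot(z-y)}\psi_{b,y}(z)$. This is a window of stiffness
$b$ centered at $y+\xi/b$.

\begin{lem}[Stiffening]\label{l:stiffen}
Let $y\in\cA$ and $a,s\ge0$, and suppose that
\begin{equation}\label{e:as}
(\xi-\nabla A(y))\cdot(z-y)\le a+s|z-y|\qquad\text{for all }z\in\cA .
\end{equation}
For $b=2^k\ge2$, there is a chain from $\psi^\xi_{2,y}$ to $\psi^\xi_{b,y}$ with energy
at most $1$ and length $O(s^2+(d+a)k^2)$.
\end{lem}
\begin{proof}
Let $\beta>1$, $U=A-\log\psi^\xi_{\beta,y}$ and $\nu\propto e^{-U}1_\cA$. By
\eqref{e:units} and \eqref{e:as},
\[
(z-y)\cdot\nabla U(z)\ge(\beta-1)|z-y|^2-a-s|z-y|
\ge\frac{\beta-1}2|z-y|^2-a-\frac{s^2}{2(\beta-1)} .
\]
The left side has $\nu$-mean at most $d$ by Lemma~\ref{l:convex}(4). Together with
Lemma~\ref{l:convex}(1), this gives
\begin{equation}\label{e:var}
\Var_\nu\Big(\frac12|z-y|^2\Big)\le\frac{\nu[|z-y|^2]}{\beta-1}
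\le\frac{2(d+a)}{(\beta-1)^2}+\frac{s^2}{(\beta-1)^3}.
\end{equation}
For $i=1,\dots,k-1$, raise the stiffness from $2^i$ to $2^{i+1}$ in
\[
n_i=\big\lceil64(d+a)k+320s^22^{-i/2}\big\rceil
\]
equal steps. In such a step $h=-(2^i/n_i)\cdot\frac12|z-y|^2$. The stiffnesses that
occur in the definition of $\Delta$ satisfy $\beta\ge\frac34\cdot2^i$, so
$\beta-1\ge2^i/4$. By \eqref{e:var}, $\Delta\le(32(d+a)+64s^22^{-i})/n_i^2$. Therefore
\[
\cE\le\sum_{i=1}^{k-1}\frac{32(d+a)+64s^22^{-i}}{n_i}
\le\sum_{i=1}^{k-1}\Big(\frac1{2k}+\frac{2^{-i/2}}5\Big)\le1,
\]
and the length is $\sum_in_i=O(s^2+(d+a)k^2)$.
\end{proof}

\subsection{Proof of Section Main Result}

\begin{proof}[Proof of Theorem~\ref{t:chains}]
For the first statement, move from $\psi_{2,p}$ to $\psi_{2,y}$ in $\lceil4K^2\rceil$
steps by Lemma~\ref{l:translate}. Then apply Lemma~\ref{l:stiffen} with $\xi=0$, $a=0$
and $s=2K$.

For the second, let $w=\xi-\nabla A(p)$. Since $\cA$ is convex, any $z\in\cA$ can be
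contracted towards $p$ into $\cA\cap\cB(p,r)$. Hence
$|w\cdot(z-p)|\le2r\max\{r,|z-p|\}$ on $\cA$, and
\begin{align*}
(\xi-\nabla A(y))\cdot(z-y)
&=w\cdot(z-p)-w\cdot(y-p)+(\nabla A(p)-\nabla A(y))\cdot(z-y)\\
&\le2r(2r+|z-y|)+4r^2+2r|z-y| .
\end{align*}
So \eqref{e:as} holds at $y$, and likewise at $p$, with $a=8r^2$ and $s=4r$. Concatenate
\[
\psi_{b,p}\longrightarrow\psi^\xi_{b,p}\longrightarrow\psi^\xi_{2,p}\longrightarrow
\psi^\xi_{2,y}\longrightarrow\psi^\xi_{b,y}\longrightarrow\psi_{b,y}.
\]
The first and last arrows are single steps with $\Delta\le4K^2/(b-1)\le\frac12$, by
Lemma~\ref{l:translate}. The second and fourth come from Lemma~\ref{l:stiffen}, the
second in reverse. The third is a translation in $\lceil16r^2\rceil$ steps. Each of
these three has energy at most $1$.
\end{proof}

\section{Coarse Approximation of the Free Energy}\label{s:pilot}

\subsection{Main Result}

The pilot has a resolution parameter $r\in[1,K]$. Theorem~\ref{t:main} uses $r=1$.

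\begin{theorem}[Pilot]\label{t:pilot}
Algorithm~\ref{alg:pilot} starts and ends at $\psi_{2,o}$ and always uses
\[
O\Big(d^7\log^6(dK)\,\big[K^2+r^2(3K/r)^d\big]\Big)
\]
samples. With probability at least $19/20$, the windows that it visits form a chain,
and its output satisfies $\sup_\cA|\hat A-A|\le11r^2$.
\end{theorem}

\subsection{Constructing a Multiscale Net}

Let $\omega_b(y)=\int_\cA\psi_{b,y}(z)\,dz$. Dividing by this known quantity corrects
for the part of a window that falls outside $\cA$.

\begin{lem}[Stiff windows]\label{l:point}
Let $y\in\cA$, $0<\eta\le1$ and $b\ge9dK^2/\eta^2$. Then
$\big|\log\big(Z(\psi_{b,y})/\omega_b(y)\big)+A(y)\big|\le\eta$.
\end{lem}
\begin{proof}
The quantity to be bounded is $|\log\gamma[e^h]|$, where
$\gamma\propto\psi_{b,y}1_\cA$ and $h=A(y)-A$. The function $h$ is $2K$-Lipschitz on
$\cA$ and vanishes at $y$. Lemma~\ref{l:convex}(4) gives $\gamma[|z-y|^2]\le d/b$, so
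$|\gamma[h]|\le2K\sqrt{d/b}\le2\eta/3$. By Jensen's inequality and
Lemma~\ref{l:convex}(3), $0\le\log\gamma[e^h]-\gamma[h]\le2K^2/b\le\eta/3$.
\end{proof}

Set
\[
j_*=\lfloor\log_2(K/r)\rfloor,\qquad r_j=2^{-j}K,\qquad\eta=\frac1{4d^2+j_*},
\]
so that $r\le r_{j_*}<2r$. Let $b_0$ be the least power of two with
$b_0\ge144dK^2/\eta^2$. The budget $n$ chosen in Section~\ref{s:proof} exceeds both the
cost of the pilot and $4/\eta$.

Let $Y_0=\{o\}$, and for $1\le j\le j_*$ let $Y_j$ be a maximal $r_j$-separated subset
of $\cA$. Every point of $\cA$ is within $r_j$ of $Y_j$, and comparing volumes gives
$|Y_j|\le(3K/r_j)^d$. Give each $y\in Y_j$ a parent in $Y_{j-1}$ at distance at most
$r_{j-1}$. Regarding points at different levels as distinct, we obtain a tree rooted at
$o$.

For $y\in Y_j$, choose $u_1,\dots,u_d\in(\cA-y)\cap\cB(0,r_j)$ to maximize
$|\det(u_1,\dots,u_d)|$. The maximum is positive, and by Cramer's rule
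\begin{equation}\label{e:spanner}
(\cA-y)\cap\cB(0,r_j)\subset\Big\{\sum_{i=1}^dc_iu_i:\ |c_i|\le1\Big\}.
\end{equation}
This is the barycentric spanner of \cite{AK08}. The probe points of $y$ are $y_0=y$ and
$y_i=y+u_i/d$. They lie in $\cA$, within $2r_{j-1}$ of the parent of $y$.

\begin{algorithm}[ht]
\caption{Pilot}\label{alg:pilot}
\begin{algorithmic}[1]
\State Set $\alpha_o=0$ and $\xi_o=0$. Walk from $\psi_{2,o}$ to $\psi_{b_0,o}$ by
Theorem~\ref{t:chains}(1).
\For{each non-root vertex $y\in Y_j$ in depth-first order, with parent $p$}
\State Walk to $\psi_{b_0,p}$ along the tree, reusing the sequences already built for
its edges.
\For{$i=0,\dots,d$}
\State Take the sequence from $\psi_{b_0,p}$ to $\psi_{b_0,y_i}$ of
Theorem~\ref{t:chains}(2), with $\xi_p$ and $r_{j-1}$.
\State Traverse it $O(\eta^{-2}d\log K)$ times, walking back after each traversal.
\State Let $\bar W$ be the median of means of the products (Lemma~\ref{l:mom}).
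\State Set $\Gamma_i=-\log\big(\bar W\,\omega_{b_0}(p)/\omega_{b_0}(y_i)\big)$.
\EndFor
\State Set $\alpha_y=\alpha_p+\Gamma_0$. Let $\xi_y$ be the solution of least norm of
\eqref{e:feasible}, or $0$ if there is none.
\EndFor
\State Walk back to $\psi_{2,o}$.
\State \Return $\hat A(z)=\alpha_y+\xi_y\cdot(z-y)$, where $y$ is a point of $Y_{j_*}$
nearest to $z$.
\end{algorithmic}
\end{algorithm}

The constraints that define $\xi_y$ are
\begin{equation}\label{e:feasible}
|\xi|\le2K,\qquad|\xi\cdot u_i-d(\Gamma_i-\Gamma_0)|\le r_j^2/d\quad(1\le i\le d).
\end{equation}

\subsection{Proof of Section Main Result}

\begin{proof}[Proof of Theorem~\ref{t:pilot}]
Call $\Gamma_i$ \emph{accurate} if $|\Gamma_i-(A(y_i)-A(p))|\le\eta$. The number $N_0$
of such estimates is at most $(d+1)j_*(3K)^d=e^{O(d\log K)}$.

Condition on the past, and suppose that $\xi_p$ is an $r_{j-1}$-slope at $p$. By
Theorem~\ref{t:chains} and Lemma~\ref{l:product}, the unrounded products are independent
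with mean $Z(\psi_{b_0,y_i})/Z(\psi_{b_0,p})$, and $\E W^2\le e^4(\E W)^2$. By
Lemma~\ref{l:mom}, their median of means has logarithmic error at most $\eta/4$, except
with probability $1/(20N_0)$. Rounding adds at most $\eta/4$, and Lemma~\ref{l:point}
adds at most $\eta/4$ at each endpoint. So $\Gamma_i$ is accurate except with probability
$1/(20N_0)$.

Suppose next that $\Gamma_0,\dots,\Gamma_d$ are accurate. By Taylor's theorem and
$r_j\ge1$,
\[
|\nabla A(y)\cdot u_i-d(\Gamma_i-\Gamma_0)|
\le d\Big(\frac{r_j^2}{2d^2}+2\eta\Big)\le\frac{r_j^2}d .
\]
Thus $\nabla A(y)$ satisfies \eqref{e:feasible}. So does $\xi_y$, and therefore
$|(\xi_y-\nabla A(y))\cdot u_i|\le2r_j^2/d$ for every $i$. By \eqref{e:spanner}, $\xi_y$
is an $r_j$-slope at $y$.

By \eqref{e:units}, $\xi_o=0$ is an $r_0$-slope at $o$. A union bound over the position
of the first inaccurate estimate now shows that, with probability at least $19/20$, all
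estimates are accurate and all $\xi_y$ are slopes. On this event every sequence used is
a chain, and $|\alpha_y-A(y)|\le j_*\eta\le1$. For $z\in\cA$ and its nearest point
$y\in Y_{j_*}$,
\[
|\hat A(z)-A(z)|\le1+|(\xi_y-\nabla A(y))\cdot(z-y)|+\tfrac12|z-y|^2
\le1+\tfrac52r_{j_*}^2\le11r^2 .
\]

It remains to count samples. The lengths of the sequences do not depend on whether the
estimates are accurate. We have $\eta^{-2}=O(d^4\log^2K)$ and $\log b_0=O(\log(dK))$. A
vertex at level $j$ therefore costs
\[
(d+1)\cdot O(\eta^{-2}d\log K)\cdot O\big((d+r_{j-1}^2)\log^2b_0\big)
=O\big(d^7\log^5(dK)\,r_j^2\big),
\]
including the two passages of the depth-first walk over its edge. Now
$|Y_j|r_j^2\le(3K)^dr_j^{2-d}$, which is at most $3K^2$ if $d=1$ and at most
$r^2(3K/r)^d$ if $d\ge2$. Sum over the $j_*=O(\log K)$ levels. The first and last walks
add $O(K^2+d\log^2b_0)$.
\end{proof}

\section{Analysis of the Observable}\label{s:production}

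\subsection{Main Result}

Fix $\hat A$ with $\sup_\cA|\hat A-A|\le t$, and let $f\in\{\tilde g,1\}$. Put
\[
\hat Z(f)=\int_\cA fe^{-\hat A}\,dz,\qquad q_f=\frac{fe^{-\hat A}1_\cA}{\hat Z(f)},
\qquad Z_o=Z(\psi_{2,o}).
\]
Let $b$ be the least power of two with $b\ge576dK^2/\ep^2$ in case 1 of
Theorem~\ref{t:main}, or with $b\ge2+L_g^2$ in case 2. In both cases $\log b=O(\lambda)$.
The next two subsections define a weight $\Xi$ for each case.

\begin{theorem}[Production]\label{t:production}
Let $\bar\Xi_f$ be the average of $\lceil Ce^{2t}/\ep^2\rceil$ independent copies of
$\Xi$, before rounding. With probability at least $39/40$,
\[
\big|\log\bar\Xi_f-\log(Z(f)/Z_o)\big|\le\ep/4 .
\]
The windows visited form a chain that starts and ends at $\psi_{2,o}$, and its expected
length is $O\big(e^{2t}(K^2+d\lambda^2)/\ep^2\big)$. The statements about this chain do
not require $\hat A$ to be accurate.
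\end{theorem}

\subsection{Measurable Observables}

Draw $y\sim q_f$, traverse the chain of Theorem~\ref{t:chains}(1) from $\psi_{2,o}$ to
$\psi_{b,y}$, and set
\begin{equation}\label{e:Xi1}
\Xi=\hat Z(f)\,e^{\hat A(y)}\,\frac W{\omega_b(y)} .
\end{equation}
Here $f$ is never evaluated at a sample, which is why its regularity plays no role.

\begin{lem}\label{l:general}
In case 1, $|\log\E\Xi-\log(Z(f)/Z_o)|\le\ep/8$ and $\E\Xi^2\le e^{5+2t}(\E\Xi)^2$.
\end{lem}
\begin{proof}
By Lemmas~\ref{l:product} and~\ref{l:point}, $\E[\Xi\mid y]$ is within a factor
$e^{\ep/8}$ of $\hat Z(f)e^{\hat A(y)-A(y)}/Z_o$. The latter has $q_f$-mean $Z(f)/Z_o$,
which proves the first claim. It is also at most $e^{2t}Z(f)/Z_o$, so
$\E[\Xi\mid y]\le e^{2t+\ep/4}\E\Xi$. Since the energy is at most $2$,
\[
\E\Xi^2\le e^2\,\E\big[\E[\Xi\mid y]^2\big]\le e^{2+2t+\ep/4}(\E\Xi)^2 .\qedhere
\]
\end{proof}

\subsection{Log-Lipschitz Observables}

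In this case there is an exactly unbiased weight, so the stiffness need not depend on
$\ep$. Draw $y\sim q_f$ and $\zeta\sim N(0,I_d)$ independently, and let
$y'=y+\zeta/\sqrt b$. Follow the chain of Theorem~\ref{t:chains}(1) from $\psi_{2,o}$ to
$\psi_{b,y}$, and continue to $\psi_{b,y'}$ in $\lceil2|\zeta|^2\rceil$ steps. By
Lemma~\ref{l:translate} with $|v|^2=b|\zeta|^2$, the whole chain has energy at most $3$.
Let $X$ be the sample from its last window, which does not enter $W$, and set
\begin{equation}\label{e:Xi2}
\Xi=\frac{\hat Z(f)}{\hat Z(f\psi_{b,y'})}\,W\,f(\theta(X)).
\end{equation}

\begin{lem}\label{l:loglip}
In case 2, $\E\Xi=Z(f)/Z_o$ and $\E\Xi^2\le e^{5+2t}(\E\Xi)^2$.
\end{lem}
\begin{proof}
Given $(y,\zeta)$, the variables $W$ and $X$ are independent. Hence
\[
\E[\Xi\mid y,\zeta]=\frac{\hat Z(f)}{\hat Z(f\psi_{b,y'})}\cdot\frac{Z(f\psi_{b,y'})}{Z_o}
\le e^{2t}\,\frac{Z(f)}{Z_o}.
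\]
The density of $y'$ is $(b/2\pi)^{d/2}\hat Z(f\psi_{b,y'})/\hat Z(f)$. By Tonelli's theorem,
\[
\E\Xi=\frac{(b/2\pi)^{d/2}}{Z_o}\int_{\R^d}Z(f\psi_{b,y'})\,dy'=\frac{Z(f)}{Z_o}.
\]
For $\nu=\mu_{\psi_{b,y'}}$, Lemma~\ref{l:convex}(3) applied to $2\log f$ and Jensen's
inequality give $\nu[f^2]\le e^{2L_g^2/(b-1)}\nu[f]^2\le e^2\nu[f]^2$. Together with
Lemma~\ref{l:product}, this yields
\[
\E[\Xi^2\mid y,\zeta]\le e^5\,\E[\Xi\mid y,\zeta]^2\le e^{5+2t}\,(\E\Xi)\,\E[\Xi\mid y,\zeta].
\]
Take expectations.
\end{proof}

\subsection{Proof of Section Main Result}

\begin{proof}[Proof of Theorem~\ref{t:production}]
By Lemmas~\ref{l:general} and~\ref{l:loglip} and Chebyshev's inequality, $\bar\Xi_f$ is
within a factor $e^{\ep/8}$ of $\E\Xi$ with probability at least $39/40$. The bias adds at
most $\ep/8$. Each copy of $\Xi$ follows a chain out from $\psi_{2,o}$ and back. Since
$\E|\zeta|^2=d$, its expected length is $O(K^2+d\lambda^2)$.
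\end{proof}

\section{Efficient Sampling}\label{s:sampling}

Reflected Langevin dynamics for $\pi_\psi$ is the reversible Markov process on $\Omega$
whose Dirichlet form is the closure of $f\mapsto\pi_\psi[|\nabla f|^2]$,
$f\in C_c^\infty(\R^D)$. When $\partial\Omega$ is $C^2$, this is the normally reflected
diffusion of \cite[Section 7.1]{LSW26}. Let $P^\psi_T$ be its transition kernel.

\subsection{Poincar\'e Constants}

The next lemma is the Poincar\'e version of the two-scale criterion of Leli\`evre
\cite{Lel09}, and it is proved in the same way.

\begin{lem}\label{l:poincare}
If $\psi$ has stiffness at least $2$, then $\pi_\psi$ has Poincar\'e constant at most
$\tau$. Consequently, for every $\nu\ll\pi_\psi$,
\begin{equation}\label{e:contract}
\|\nu P_T^\psi-\pi_\psi\|_{\rm TV}\le\frac12e^{-T/\tau}
\Big\|\frac{d\nu}{d\pi_\psi}\Big\|_{L^2(\pi_\psi)} .
\end{equation}
\end{lem}
\begin{proof}
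Let $f\in C_c^\infty(\R^D)$ and $\bar f(z)=\pi_z[f]$. The standard differentiation
formula for conditional averages \cite{Lel09,LRS10} reads
\[
\nabla\bar f(z)=\pi_z[G^{-1}J\nabla f]-\Cov_{\pi_z}(f,F).
\]
We have $|G^{-1}J\nabla f|^2\le|(I-P)\nabla f|^2/m_\theta$. Assumption~\ref{a:fiber},
applied to $f$ and to $e\cdot F$ for unit vectors $e$, gives
$|\Cov_{\pi_z}(f,F)|\le\Lambda C_P\,\pi_z[|P\nabla f|^2]^{1/2}$. By Cauchy--Schwarz,
\[
|\nabla\bar f(z)|^2\le(m_\theta^{-1}+\Lambda^2C_P^2)\,\pi_z[|\nabla f|^2].
\]
The conditional measures of $\pi_\psi$ are the $\pi_z$, and its marginal $\mu_\psi$ is
$1$-strongly log-concave. Therefore
\[
\Var_{\pi_\psi}(f)=\mu_\psi[\Var_{\pi_z}(f)]+\Var_{\mu_\psi}(\bar f)
\le\tau\,\pi_\psi[|\nabla f|^2].
\]
It follows that $P_T^\psi$ contracts mean-zero functions in $L^2(\pi_\psi)$ by the factor
$e^{-T/\tau}$. Apply this to $d\nu/d\pi_\psi-1$ to get \eqref{e:contract}.
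\end{proof}

\subsection{Sampling from One Trajectory}

Reusing each sample as the next starting point, and then showing that the samples are
nearly independent, is a familiar step in volume algorithms \cite{LV06}. We need a version
for windows that are chosen adaptively.

Consider a procedure with $n$ steps. Its history $\cH_0$ consists of all its internal
randomness. At step $i$, the history $\cH_{i-1}$ determines a window $\psi_i$ and a map
$\sigma_i$ on $\Omega$ with at most $Q$ values. The procedure obtains a sample $X_i$ and
sets $\cH_i=(\cH_{i-1},\sigma_i(X_i))$. In the \emph{ideal run}, $X_i$ is a fresh draw from
$\pi_{\psi_i}$. In the \emph{real run}, $X_1\sim\nu_0P_{T_0}^{\psi_1}$ and
$X_{i+1}\sim P_T^{\psi_{i+1}}(X_i,\cdot)$.

\begin{proposition}\label{p:couple}
Suppose that $\psi_1,\dots,\psi_n$ is always a chain with $\psi_1=\psi_{2,o}$. The total
variation distance between the laws of $\cH_n$ in the two runs is at most
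\[
e^{-T_0/\tau}\sqrt{(1+B)e^{K^2}}+nQe^{-T/\tau}.
\]
\end{proposition}
\begin{proof}
Let $\rho_i$ be the distance between the two laws of $(\cH_{i-1},X_i)$. Since
$e^{-K^2}\le\psi_1\le1$ on $\cA$, we have $d\pi_\Omega/d\pi_{\psi_1}\le e^{K^2}$. Hence
$\|d\nu_0/d\pi_{\psi_1}\|^2_{L^2(\pi_{\psi_1})}\le(1+B)e^{K^2}$, and \eqref{e:contract}
bounds $\rho_1$ by the first term.

Markov kernels do not increase total variation distance. So $\rho_{i+1}-\rho_i$ is at most
the distance between the results of one real step and one ideal step, both applied to the
\emph{ideal} law of $(\cH_{i-1},X_i)$. These two results have the same marginal for
$\cH_i$. Fix $\cH_{i-1}$, and let $p_k=\pi_{\psi_i}(\sigma_i=k)$. Conditionally on
$\sigma_i(X_i)=k$, the window $\psi_{i+1}$ is determined, and the law of $X_i$ is at most
$\pi_{\psi_i}/p_k$. By Lemma~\ref{l:product} and the symmetry of $\Delta$, the density of
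this law with respect to $\pi_{\psi_{i+1}}$ has $L^2$ norm at most $\sqrt e/p_k$. By
\eqref{e:contract}, the two conditional laws of $X_{i+1}$ are within $e^{-T/\tau}/p_k$.
Averaging over $k$ with weights $p_k$ gives $\rho_{i+1}\le\rho_i+Qe^{-T/\tau}$. Finally,
$\cH_n$ is a function of $(\cH_{n-1},X_n)$.
\end{proof}

\section{Proof of Main Theorem}\label{s:proof}

We prove a more flexible statement. For any resolution $r\in[1,K]$, Theorem~\ref{t:main}
holds with any budget
\begin{equation}\label{e:nr}
n\ge C\Big[d^7\log^6(dK)\big(K^2+r^2(3K/r)^d\big)+e^{22r^2}\,\frac{K^2+d\lambda^2}{\ep^2}\Big].
\end{equation}
The choice $r=1$ gives \eqref{e:n}, because $d^7\log^6(dK)=O((4/3)^d\log^6K)$.

\begin{proof}[Proof of Theorem~\ref{t:main}]
Use $t=11r^2$ in the production stage. Consider first an ideal round in which the budget
is not enforced. The conclusion of Theorem~\ref{t:pilot} fails with probability at most
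$1/20$. Given that it holds, Theorem~\ref{t:production} fails for one of the two functions
with probability at most $1/20$. For $C$ large, the expected number of samples is at most
$n/20$, so the budget is exceeded with probability at most $1/20$.

Outside these events, all the windows visited form a chain. Rounding contributes at most
$1/n\le\ep/8$, so each $\bar\Xi_f$ is within a factor $e^{3\ep/8}$ of $Z(f)/Z_o$. The
unknown $Z_o$ cancels in the ratio, and by \eqref{e:trunc} the output has logarithmic error
at most $3\ep/4+\ep/4=\ep$.

Next we bound $Q$. Let $\bar b=\max\{b,b_0\}$. Except in the last leg of the chain in
\eqref{e:Xi2}, every window is a multiple of some $\psi^\xi_{\beta,y}$ with $y\in\cA$,
$|\xi|\le2K$ and $\beta\le\bar b$. In that last leg, the logarithm of each factor is
$\sqrt b$-Lipschitz, and so is $\log f$. Every stored logarithm therefore has oscillation
at most $3\bar bK^2$ on $\cA$. After rounding, it takes at most $Q=3\bar bK^2n^2+2$ values,
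and $\log Q=O(\lambda+\log n)$.

For the analysis only, modify the round so that it halts with failure just before any step
with $\Delta>1$. After it halts or finishes, let it repeat its last window and store
nothing, until $n$ steps have been made. Proposition~\ref{p:couple} applies to the modified
round, and our choices of $T_0$ and $T$ make its bound at most $1/20$. The modified ideal
round returns an accurate value with probability at least $17/20$, so the modified real
round does so with probability at least $4/5$. On that event it agrees with
Algorithm~\ref{alg:main}.

By Hoeffding's inequality, the median of $\lceil C\log(1/\delta)\rceil$ independent rounds
satisfies \eqref{e:goal}. Each round takes time at most $T_0+nT$, and $K^2\le n$.
\end{proof}

\begin{rem}[Growing dimension]
The parameter $r$ also identifies the base of the exponential. Let $d\ge3$, let $\ep$ be a
small absolute constant, and suppose that $x=K^2/d\ge C$. With $r^2=(d\log x)/264$ we have
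$e^{22r^2}=x^{d/12}$ and $K^2\le dx^{d/3}$. In case 1, \eqref{e:nr} is then satisfied by
$n=(Cx/\log x)^{d/2}\log^7K$. This is within a factor $C^d\log^8K$ of $\cM$.
\end{rem}

\section{Lower Bounds}\label{s:lower}

\subsection{Hard Instances \& Information Bounds}

Let $A_0:\R^d\to[0,\infty)$ be smooth, radial and convex, with at least quadratic growth.
We require that $A_0=0$ on $\cB(0,K/4)$ and that $\nabla^2A_0\preceq\frac12I$ on $\cA$. The
instances are
\[
V_\phi(z,u)=A_0(z)-\phi(z)+\tfrac12u^2,\qquad\theta(z,u)=z,
\]
for finitely many smooth $\phi$ with $\|\nabla^2\phi\|_{\rm op}\le\frac12$ and
$|\nabla\phi|\le K$. They satisfy Assumptions~\ref{a:free}--\ref{a:fiber} with
$\ell=m_\theta=C_P=1$ and $\Lambda=0$, so $\tau=2$. They satisfy Assumption~\ref{a:trunc}
for the observables below if $A_0$ vanishes on $\cA$ and grows steeply enough outside it.
Let $\nu_0$ be the product of the uniform law on $\cA$ and $N(0,1)$. The free energy
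oscillates by at most $2K^2$ on $\cA$, so we may take $B=e^{2K^2}$.

Let $\mu^\phi\propto e^{\phi-A_0}1_\cA$ and $\mu^\phi_\psi\propto\psi\mu^\phi$, and put
$m_\phi=\mu^\phi[\tilde g]$. Fix an algorithm that satisfies \eqref{e:goal}. Let $N$ be the
bound on its number of samples or on its total time, and let $\bP_\phi$ be the law of all
its observations and internal randomness.

\begin{lem}\label{l:info}
If $|\log m_\phi-\log m_{\phi'}|\ge3\ep$, then
$\KL(\bP_\phi\|\bP_{\phi'})\ge\frac13\log\frac1\delta$. Moreover, with
$I(x)=|\nabla(\phi-\phi')(\theta(x))|^2$,
\begin{equation}\label{e:info}
\KL(\bP_\phi\|\bP_{\phi'})\le\E_\phi\sum_{k\le N}I(X_k)
\qquad\text{or}\qquad
\KL(\bP_\phi\|\bP_{\phi'})\le\frac14\E_\phi\int_0^NI(X_t)\,dt
\end{equation}
for a window algorithm or a trajectory algorithm respectively.
\end{lem}
\begin{proof}
By \eqref{e:trunc}, the two values of $\log\pi[g]$ differ by more than $2\ep$. The
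algorithm thus gives a test with both error probabilities at most $\delta$. By the
Bretagnolle--Huber inequality \cite[Section 2.4]{Tsy09}, their sum is at least
$\frac12e^{-\KL}$. Hence $\KL\ge\log\frac1{4\delta}\ge\frac13\log\frac1\delta$.

For a window algorithm, the chain rule gives
\begin{equation}\label{e:chainrule}
\KL(\bP_\phi\|\bP_{\phi'})=\E_\phi\sum_{k\le N}\KL(\mu^\phi_{\psi_k}\|\mu^{\phi'}_{\psi_k}).
\end{equation}
Each $\mu^{\phi'}_{\psi_k}$ is $\frac12$-strongly log-concave, so Lemma~\ref{l:convex}(2)
gives the first bound. For a trajectory algorithm, the reflected path is a fixed
non-anticipating function of the starting points and of the driving process without its
reflection term. That process has diffusion coefficient $\sqrt2$, and its drifts in the two
instances differ by the bounded vector $\nabla(\phi-\phi')(\theta(X_t))$. Girsanov's theorem
gives the second bound.
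\end{proof}

In the next two subsections, $\tilde g$ is either $1_E$ with $E=\cB(3Ke_1/16,K/16)$, or
$e^{48dz_1/K}$. We use only two properties:
\begin{equation}\label{e:props}
\frac{\mu^0[z_1\tilde g]}{m_0}\ge\frac K{16},\qquad\qquad
\tilde g\le\frac{m_0}8\ \text{ on }\{z_1\le0\}.
\end{equation}
For $1_E$ they hold because $z_1\ge K/8$ on $E$. For the exponential, note that $A_0=0$ on
$E$, so $\mu^0(E)\ge8^{-d}$ and $m_0\ge e^{6d}8^{-d}\ge e^{3d}$. This gives the second
property. The function $s\mapsto\log\mu^0[e^{sz_1}]$ is convex and vanishes at $0$, so its
derivative at $s=48d/K$ is at least $3d/s=K/16$. This is the first.

\subsection{A Linear Tilt}

\begin{lem}\label{l:tilt}
For both kinds of algorithm, $N\ge cK^2\ep^{-2}\log\frac1\delta$.
\end{lem}
\begin{proof}
Let $\phi=az_1$ with $a=64\ep/K$. Under $\mu^0$, the variable $z_1$ has mean zero and range
$K$. By Jensen's inequality, \eqref{e:props} and Hoeffding's lemma,
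\[
\log\frac{m_\phi}{m_0}=\log\frac{\mu^0[\tilde ge^{az_1}]}{m_0}-\log\mu^0[e^{az_1}]
\ge\frac{aK}{16}-\frac{a^2K^2}8\ge3\ep
\]
for $\ep\le1/512$. Lemma~\ref{l:info} gives $Na^2\ge\frac13\log\frac1\delta$.
\end{proof}

\subsection{A Hidden Well}

Fix a smooth $\chi:\R\to[0,1]$ that equals $1$ on $(-\infty,\frac12]$ and $0$ on
$[1,\infty)$. The Hessian of $z\mapsto\chi(|z|)$ has norm at most
$C_0=\max\{\|\chi''\|_\infty,2\|\chi'\|_\infty\}$. Put
\[
H_0=d\log(K^2/d),\qquad\varrho^2=\max\{16,4C_0\}\,H_0 .
\]
Since $K^2\ge Cd$, we have $\sqrt d\le\varrho\le K/16$. Let $c_1,\dots,c_M$ be a maximal
$3\varrho$-separated subset of $\cB(-Ke_1/8,K/16)$. The balls $\cB_i=\cB(c_i,\varrho)$ lie
in $\cB(0,K/4)\cap\{z_1\le0\}$ and are at distance at least $\varrho$ from each other.
Comparing volumes,
\begin{equation}\label{e:M}
\Big(\frac K{48\varrho}\Big)^d\le M\le\Big(\frac K\varrho\Big)^d\le e^{H_0/2}.
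\end{equation}
In particular $M/\varrho^2\ge\cM$, if the constant in the definition of $\cM$ is small enough.

Let $\phi_i(z)=H\chi(|z-c_i|/\varrho)$. For $H=H_0$ we have
\[
\mu^0[e^{\phi_i}-1]\ge(e^{H_0}-1)(\varrho/K)^d\ge(e^{H_0}-1)e^{-H_0/2}\ge1 .
\]
So we can choose $H\in(0,H_0]$, the same for all $i$, such that $\mu^0[e^{\phi_i}-1]=1$.
Then $\|\nabla^2\phi_i\|_{\rm op}\le\frac14$ and $|\nabla\phi_i|\le\varrho1_{\cB_i}$.

\begin{lem}\label{l:well}
For both kinds of algorithm, $N\ge c\cM\log\frac1\delta$. For a window algorithm with a
fixed design, $N\ge c\cM\ep^{-2}\log\frac1\delta$.
\end{lem}
\begin{proof}
By \eqref{e:props},
$m_{\phi_i}=\frac12\big(m_0+\mu^0[\tilde g(e^{\phi_i}-1)]\big)\le\frac9{16}m_0$. Apply
Lemma~\ref{l:info} to the pairs $(0,\phi_i)$ and sum over $i$. All the expectations in
\eqref{e:info} are taken under $\bP_0$, and $\sum_i|\nabla\phi_i|^2\le\varrho^2$. Hence
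$N\varrho^2\ge\frac M3\log\frac1\delta$, which is the first claim.

For the second, compare $\phi_i$ with $(1+s)\phi_i$, where $s=12\ep\le1$. Let
$w=e^{(1+s)\phi_i}-e^{\phi_i}$ and $x=\mu^0[w]$. By convexity $w\ge s(e^{\phi_i}-1)$, so
$x\ge s$. Also $\mu^0[\tilde gw]\le xm_0/8\le x\mu^0[\tilde ge^{\phi_i}]/8$. Therefore
\[
\frac{m_{(1+s)\phi_i}}{m_{\phi_i}}\le\frac{1+x/8}{1+x/2}\le\frac{1+s/8}{1+s/2}
\le1-\frac s4\le e^{-3\ep}.
\]
We claim that every window $\psi$ of stiffness at least $1$ satisfies
\begin{equation}\label{e:few}
\sum_{i=1}^M\mu_\psi^{\phi_i}(\cB_i)\le2 .
\end{equation}
Indeed, $\mu^0_\psi$ is $1$-strongly log-concave. By Lemma~\ref{l:convex}(5), at most one
index has $\mu^0_\psi(\cB_i)>e^{-\varrho^2/8}$. For every other index,
\[
\mu_\psi^{\phi_i}(\cB_i)\le e^{H_0}\mu^0_\psi(\cB_i)\le e^{H_0-\varrho^2/8}\le e^{-H_0},
\]
and \eqref{e:few} follows from \eqref{e:M}. In a fixed design, the law of
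$\psi_1,\dots,\psi_N$ does not depend on the instance. So Lemma~\ref{l:info} and
\eqref{e:few} give
\[
\frac M3\log\frac1\delta\le\sum_i\KL(\bP_{\phi_i}\|\bP_{(1+s)\phi_i})
\le s^2\varrho^2\,\E\sum_{k\le N}\sum_i\mu^{\phi_i}_{\psi_k}(\cB_i)\le2Ns^2\varrho^2 .\qedhere
\]
\end{proof}

\subsection{A Perturbation across Scales}

\begin{lem}\label{l:scales}
For $\tilde g=1_{\cB(0,\sqrt\ep)}$, a window algorithm has
$N\ge c\,d\ep^{-2}\log^2(K/\ep)\log\frac1\delta$.
\end{lem}
\begin{proof}
Let $L=\log(K/(8\sqrt\ep))\ge\frac12\log(K/\ep)$, and define
\[
\phi(z)=p(|z|),\qquad p(u)=8\ep\,\chi\Big(\frac{\log(u/\sqrt\ep)}L\Big).
\]
Then $\phi=8\ep$ on $\cB(0,\sqrt\ep)$ and $\phi=0$ outside $\cB(0,K/8)$. In between, its
Hessian has norm $O(\ep/(L|z|^2))=O(1/L)$, which is at most $\frac12$ because $K$ is large.
Since $\mu^0(\cB(0,K/8))\le2^{-d}\le\frac12$,
\[
\frac{m_\phi}{m_0}=\frac{e^{8\ep}}{\mu^0[e^\phi]}\ge\frac{2e^{8\ep}}{1+e^{8\ep}}
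=\frac{e^{4\ep}}{\cosh(4\ep)}\ge e^{3\ep}.
\]

Fix a window $\psi(z)\propto e^{v\cdot z-b|z|^2/2}$, and let $\nu=\mu^0_\psi$. Using
$e^x\le1+x+x^2$ for $|x|\le1$, we get
\[
\KL(\nu\|\mu^\phi_\psi)=\log\nu\big[e^{\phi-\nu[\phi]}\big]\le\Var_\nu(\phi).
\]
We have $|p'(u)|\le a/u$ with $a=8\ep\|\chi'\|_\infty/L$. Let
$s=\min\{\sqrt{d/(2b)},K/8\}$, and split $\phi=\phi_{\rm out}+\phi_{\rm in}$ with
$\phi_{\rm out}(z)=p(\max\{|z|,s\})$. If $s=K/8$, then $\phi_{\rm out}=0$. Otherwise
$\phi_{\rm out}$ is $(a/s)$-Lipschitz, and since $\nu$ is $b$-strongly log-concave,
$\Var_\nu(\phi_{\rm out})\le a^2/(bs^2)=2a^2/d$.

For the other part, $|\phi_{\rm in}|\le a\log_+(s/|z|)$. On $[0,s]$, the density of $|z|$
under $\nu$ is proportional to
\[
u^{d/2-1}\cdot\big(u^{d/2}e^{-bu^2/2}\big)\cdot\int_{|e|=1}\cosh(u\,v\cdot e)\,de .
\]
The last two factors are non-decreasing on $[0,s]$. Hence $\nu(|z|\le xs)\le x^{d/2}$ for
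$0<x\le1$. In other words, $\log_+(s/|z|)$ is stochastically dominated by an exponential
variable of mean $2/d$, and so $\nu[\phi_{\rm in}^2]\le8a^2/d^2$.

Altogether $\Var_\nu(\phi)\le20a^2/d$ for every window. By \eqref{e:chainrule} and
Lemma~\ref{l:info}, $20Na^2/d\ge\frac13\log\frac1\delta$.
\end{proof}

\subsection{Proof of Section Main Result}

\begin{proof}[Proof of Theorem~\ref{t:lower}]
The first statement follows by averaging the bounds of Lemmas~\ref{l:tilt}, \ref{l:well}
and~\ref{l:scales}. The second is contained in Lemma~\ref{l:well}, and the third follows
from Lemmas~\ref{l:tilt} and~\ref{l:well}. These two lemmas were proved for the
log-Lipschitz observable as well.
\end{proof}

\begin{rem}[Globally smooth instances]\label{r:global}
Suppose that $K^2\ge C(d+\log\frac1\ep)$. We may then take $A_0(z)=a(|z|)$ with $a=0$ on
$[0,K/4]$, $0\le a''\le\frac12$, and $a''=\frac12$ on $[K/4+1,\infty)$. This makes every
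free energy above $1$-smooth on all of $\R^d$, and the Gaussian fibers satisfy a
log-Sobolev inequality. To check Assumption~\ref{a:trunc}, note that outside $\cA$ we have
$A_0\ge|z|^2/32$ and $\phi+\log_+\tilde g\le49d|z|/K\le|z|^2/64$. The integrals of
$e^{\phi-A_0}$ and $\tilde ge^{\phi-A_0}$ outside $\cA$ are therefore at most
$e^{-K^2/512}(128\pi)^{d/2}$, and the second vanishes for the indicators. For $f=1$ and
$f=e^{48dz_1/K}$, the integral of $fe^{\phi-A_0}$ over $\cA$ is at least
$e^{-1}\operatorname{vol}\cB(0,K/4)\ge e^{-1}(K/(2\sqrt d))^d$. The relative truncation
errors are thus at most $e^{1-K^2/512}\le\ep/4$.
\end{rem}

\appendix
\section{Appendix}

\begin{lem}[Strongly log-concave measures]\label{l:convex}
Let $\nu\propto e^{-U}1_\cA$ be $\alpha$-strongly log-concave, meaning that $U$ is $C^2$
with $\nabla^2U\succeq\alpha I$ on $\cA$, where $\alpha>0$.
\begin{enumerate}
\item $\Var_\nu(h)\le\nu[|\nabla h|^2]/\alpha$ for Lipschitz $h$.
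\item $\KL(\nu'\|\nu)\le\nu'[|\nabla h|^2]/(2\alpha)$ if $\nu'\propto e^h\nu$ with $h$
Lipschitz.
\item $\nu[e^{h-\nu[h]}]\le e^{L^2/(2\alpha)}$ if $h$ is $L$-Lipschitz on $\cA$.
\item $\nu[(z-y)\cdot\nabla U(z)]\le d$ for every $y\in\cA$.
\item $\nu(S)\nu(S')\le e^{-\alpha\varrho^2/4}$ if $S$ and $S'$ are at distance at least
$\varrho$.
\end{enumerate}
\end{lem}
\begin{proof}
Statement (2) is the log-Sobolev inequality on a convex set \cite[Proposition 3.1]{BL00}.
It implies (1) by linearization and (3) by the Herbst argument \cite[Chapter 5]{BGL14}. For
(4), apply the divergence theorem to $(z-y)e^{-U}$. The boundary term is non-negative
because $\cA$ is convex and contains $y$. For (5), let $h=\operatorname{dist}(\cdot,S)$. By
(3), $\nu(S)\nu(S')e^{s\varrho}\le\nu[e^{-sh}]\nu[e^{sh}]\le e^{s^2/\alpha}$ for $s\ge0$.
Take $s=\alpha\varrho/2$.
\end{proof}

\begin{lem}[Median of means]\label{l:mom}
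Let $W>0$ satisfy $\E W^2\le\kappa(\E W)^2$, and let $\eta,p\in(0,\frac12]$. The median of
$\lceil C\log(1/p)\rceil$ independent averages, each of $\lceil C\kappa/\eta^2\rceil$
independent copies of $W$, is within a factor $e^\eta$ of $\E W$ with probability at least
$1-p$.
\end{lem}
\begin{proof}
By Chebyshev's inequality, each average is within this factor with probability at least
$3/4$. Apply Hoeffding's inequality to the number of averages that are.
\end{proof}

\begin{lem}[Gradient bound]\label{l:gradient}
Suppose that $\theta_\#\pi\propto e^{-A}$ with $\|\nabla^2A\|_{\rm op}\le\ell$ on all of
$\R^d$, and that $\pi(\Omega)>\frac12$. Then $|\nabla A|\le2\ell R$ on $\cA$.
\end{lem}
\begin{proof}
Suppose that $|\nabla A(z_0)|>2\ell R$ for some $z_0\in\cA$, and let
$e=-\nabla A(z_0)/|\nabla A(z_0)|$. For $z\in\cA$ we have $e\cdot\nabla A(z)\le-\ell R$, so
\[
A(z+Re)\le A(z)-\ell R^2+\tfrac12\ell R^2\le A(z).
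\]
Thus $\cA+Re$ has at least as much mass as $\cA$. The two sets meet in a null set, so
$\pi(\Omega)\le\frac12$, a contradiction.
\end{proof}

\end{document}
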